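# How Narrow Can Planning Trees Be? A Sharp Width Threshold and a Doubly Exponential Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a forest of narrow look-ahead trees can replace one wide tree, where the width is the number of successors drawn per node and action. We consider discounted Markov decision processes with $A\ge2$ actions, rewards in $[0,1]$, horizon $H=1/(1-\gamma)\ge2$, and no bound on the number of successor states. The goal is a worst-case expected simple regret $\epsilon$, at most a small constant times $H$. With an unlimited budget of simulator calls, the smallest sufficient width is $\Theta(H^{3/2}\log A/\epsilon)$. With a budget of at most $\exp(A^H)$, every planner needs the width $H^3\log A/\epsilon^2$ that already suffices for a single tree, up to a squared logarithmic factor. It needs this width at more than $A^H$ node-action pairs. Between the two widths, planning is possible, but its cost is doubly exponential in the horizon.

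## 1 Introduction

Online planners choose an action by simulating its consequences in a look-ahead tree. Sparse sampling [2] draws many successors for every node and action. Its guarantee holds for any state space, but its trees are too wide to be grown deep. A common response is to grow many narrow trees and aggregate them.

The ASOP algorithm of Kedenburg, Fonteneau and Munos [1] takes this idea to its limit. Each tree has one successor per node and action, and the forest is meant to supply the missing width. When every transition has at most $K$ outcomes, order $\epsilon^{-2-\log K/\log(1/\gamma)}$ trees suffice. This works because different trees eventually meet the same states. It leaves open what aggregation achieves when they do not, for instance when the simulator has continuous noise.

We answer this question for all planners. Let $H\ge2$, $\epsilon\le cH$ and $u=H^{3/2}/\epsilon$, where $c$ and $C$ denote absolute constants. If $K$ is unrestricted, the least budget that guarantees expected simple regret $\epsilon$ at width $k$ is as follows.

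| Width | Least budget |
|---|---|
| $k\le c\,u\log A$ | infinite |
| $C\,u\log A\le k\le \dfrac{c\,u^2\log A}{(1+\log_Au)^2}$ | between $\exp(A^H)$ and $\exp\exp\big(CH\log^2(Au)\big)$ |
| $k\ge C\,u^2\log A$ | at most $\exp\big(CH\log^2(Au)\big)$, with one tree |

The last row is sparse sampling with a variance-aware analysis. The first two rows are our contribution. Aggregation can reduce the width from $u^2\log A$ to $u\log A$, and no further. Any reduction by more than a squared logarithm costs doubly exponentially many calls.

The upper bound uses backups of signed measures, whose expectations behave like very accurate mean estimates. The doubly exponential lower bound uses the maximum over actions to conceal a difference in value from the planner while almost preserving that difference.

Section 2 reviews earlier work and section 3 defines the problem. The algorithm is described in section 4 and analyzed in section 5. Section 6 proves the lower bounds, and section 7 concludes.

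## 2 Related work

Besides ASOP, planners built on many narrow trees or sampled scenarios include ensembles of sparse trees [7], DESPOT [8] and ensemble determinization [9]. The theory of planning in arbitrary state spaces has mainly studied the total number of calls [2, 4, 5, 6]. The rate $H^3/\epsilon^2$ per state-action pair is familiar from finite MDPs [3], and our error propagation is a version of the total variance argument used there. Tabular lower bounds do not settle the width, because a forest can combine arbitrarily many lightly sampled states.

For one layer, our problem is close to learning a population of coins from $k$ tosses of each. Tian, Kong and Valiant [12] showed that many coins give accuracy $1/k$ instead of $1/\sqrt k$, and Vinayak et al. [13] studied the dependence on the number of coins. These are the closest earlier results. Moment matching for nonsmooth functionals goes back to [10, 11]. The new issues here are the dependence on $A$ and $H$, and the cost of nesting the layers.

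We use the quantum mean estimator of Kothari and O'Donnell [14], through the polynomial method [15], to show that certain polynomials exist. Our planner is classical; see [20] for this style of argument. The rate $H^{3/2}/\epsilon$ also appears in quantum algorithms for finite MDPs [16].

The lower bound uses the approximate degree of OR [17], read as a secret sharing scheme as in [18]. Repeatedly squaring a leakage probability is an idea from private circuits [19]. Random renaming of states is standard in lower bounds for large state spaces, for example [21].

## 3 Formalization

An MDP $(\mathcal S,\mathcal A,p,r,\gamma)$ has actions $\mathcal A=\{1,\dots,A\}$ with $A\ge2$, transition laws $p(\cdot|s,a)$, rewards $r(s,a,s')\in[0,1]$, and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The optimal values satisfy
$$Q^*(s,a)=\mathbb E[r(s,a,s')+\gamma v^*(s')],\qquad v^*(s)=\max_aQ^*(s,a).$$
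The number of successor states is unrestricted. Our upper bounds hold for arbitrary state spaces, and our lower bounds use finite ones.

A *planner* knows $\mathcal S,\mathcal A,r,\gamma$ and a state $s_0$, but not $p$. It may create any number of roots labelled $s_0$. In one *call*, it selects a node, with state $s$, and an action $a$, and receives a new child with state $s'\sim p(\cdot|s,a)$. It may be randomized and adaptive, and may use everything seen in all trees. Computation is free.

The planner has *budget* $n$ if it never makes more than $n$ calls. It has *width* $k$ if it never selects a node-action pair more than $k$ times. When it recommends $\hat a$, its expected simple regret is $\mathbb E[v^*(s_0)-Q^*(s_0,\hat a)]$. Let $\mathcal R(k,n)$ be the infimum, over planners of width $k$ and budget $n$, of the worst such regret over MDPs with the given $A$ and $\gamma$.

The constants $c,C>0$, and those implicit in $O(\cdot)$, are absolute and may change between occurrences.

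## 4 Algorithm

We call the algorithm ASB, for "Aggregated Signed Backups". Section 4.1 describes what replaces the sample mean at a node. Section 4.2 describes the backup and the aggregation.

### 4.1 Polynomial rules

Let $G\subset[0,1]$ be a finite set of dyadic rationals. A *rule of degree $k$* assigns to each probability law $\nu$ on $G$ a probability law $\Phi(\nu)$ on a fixed finite set of outputs. Each output probability must be a polynomial of degree at most $k$ in $(\nu(y))_{y\in G}$. Running several rules independently and applying a function to their outputs gives another rule, and the degrees add.

Put $\kappa=2\log_2A$. A rule with outputs in $[0,1]$ is *$\theta$-accurate* if, whenever $\nu$ has mean $\mu$ and variance $\sigma^2$, a draw $T\sim\Phi(\nu)$ satisfies
$$\big(\mathbb E|T-\mu|^\kappa\big)^{1/\kappa}\le\theta\sigma+\theta^2. \tag{1}$$

The mean of $k$ samples is a rule of degree $k$. By Bernstein's inequality, it is $C\sqrt{\log A/k}$-accurate. Lemma 1 gives a rule of the same degree that is $C\log A/k$-accurate. Although $k$ samples do not let us draw from this rule, they let us estimate its law without bias. For $y\in G^k$, define the signed measure
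$$M(y)=\frac1{k!}\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,|S|^k\,\Phi(\nu_S), \tag{2}$$
where $\nu_S$ is the empirical law of $(y_i)_{i\in S}$.

### 4.2 Aggregation of signed backups

Let $G$ be a dyadic grid on $[0,1]$ of mesh at most $\theta^2$, and let $[x]$ be a nearest grid point to $x$. Values are divided by $H$, so that they lie in $[0,1]$.

---

**Algorithm 1:** SignedBackup

**Data:** A state $s$ and a depth $d$

**Result:** A signed measure on $[0,1]$

1. If $d=0$, return the point mass at $0$.
2. For each action $a$ and each $i\le k$, draw $s'\sim p(\cdot|s,a)$. Let $\hat\nu_{a,i}$ be the image of SignedBackup$(s',d-1)$ under $x\mapsto[(1-\gamma)r(s,a,s')+\gamma x]$.
3. For each $a$, let $\hat\tau_a=\sum_{y\in G^k}M(y)\prod_i\hat\nu_{a,i}(y_i)$.
4. Return the image of $\hat\tau_1\otimes\dots\otimes\hat\tau_A$ under the maximum.

---

**Algorithm 2:** ASB

**Data:** The state $s_0$, a depth $d$ and a number of trees $m$

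**Result:** An action

1. Run SignedBackup$(s_0,d)$ independently $m$ times.
2. Let $\hat Q(a)$ be the average of $\sum_y y\,\hat\nu_{a,1}(y)$ over the $m$ roots.
3. Return an action maximizing $\hat Q$.

---

The trees do not communicate, and states are never compared.

## 5 Finite-sample analysis

We use two known facts about quantum algorithms that query a table $y\in G^N$, with $N$ a power of two.

* **Mean estimation [14].** For every integer $q\ge1$, some algorithm makes $O(q)$ queries and, with probability at least $2/3$, returns the mean of the table to within $\mathrm{sd}(y)/q$. Here $\mathrm{sd}(y)$ is the standard deviation of a uniformly chosen entry, and the algorithm need not know it.
* **Polynomial method [15].** Every output probability of an algorithm with $q$ queries is a polynomial of degree at most $2q$ in the indicators $\mathbf 1\{y_i=g\}$.

In the first fact, we may double $q$ and round the output to the nearest possible table mean. The outputs then form a finite subset of $[0,1]$.

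**Lemma 1.** *For every $\theta\in(0,1]$, there is a $\theta$-accurate rule of degree at most $C\log A/\theta$.*

*Proof.* Fill a table of size $N\ge q^2$ with independent draws from $\nu$. Run the mean estimator a constant number of times and take the median, so that it fails with probability at most $1/25$. Averaged over the table, its output probabilities are polynomials of degree $O(q)$ in $\nu$. It therefore defines a rule.

By Markov's inequality, the events $\mathrm{sd}(y)>5\sigma$ and $|\bar y-\mu|>5\sigma/q$ each have probability at most $1/25$. So the output $\hat\mu$ satisfies $|\hat\mu-\mu|\le10\sigma/q$ with probability at least $7/8$.

Apply the same construction to $(Y-Y')^2/2$, where $Y,Y'\sim\nu$ are independent. Its law is quadratic in $\nu$, its mean is $\sigma^2$, and its variance is at most $\sigma^2$. We obtain $\hat s\ge0$ such that, with probability at least $7/8$, $|\hat s-\sigma^2|\le10\sigma/q$ and hence $|\sqrt{\hat s}-\sigma|\le10/q$.

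Consider the closed interval with center $\hat\mu$ and radius $(10/q)(\sqrt{\hat s}+10/q)$. Take $q=\lceil20/\tau\rceil$ and amplify both estimates by medians. For $\tau\le1$ and $\delta\le1/2$, this gives a rule of degree $O(\tau^{-1}\log(1/\delta))$. With probability at least $1-\delta$, its interval is *good*: it contains $\mu$ and has length at most $\tau\sigma+\tau^2$.

Now put $\tau_i=2^{i-1}\theta$ for $i\ge0$, and let $i_1$ be the first index with $\tau_{i_1}\ge1$. Set $I_{i_1}=[0,1]$, which is good. For $i<i_1$, draw an interval $I_i$ with parameters $\tau_i$ and $\delta_i=16^{-\kappa(i+1)}$. Output the left endpoint $T$ of the smallest nonempty set among the intersections $I_i\cap\dots\cap I_{i_1}$. The total degree is
$$\sum_iO\big(2^{-i}(i+1)\kappa/\theta\big)=O(\kappa/\theta).$$

Let $i^*$ be the least index such that $I_{i^*},\dots,I_{i_1}$ are all good. Both $T$ and $\mu$ lie in $I_{i^*}$, so $|T-\mu|\le4^{i^*}(\theta\sigma+\theta^2)/2$. Since $\mathbb P(i^*=i)\le16^{-\kappa i}$, the $L^\kappa$ norm of $4^{i^*}$ is at most $\sum_i4^{-i}<2$. This proves (1). $\square$

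The backups imitate the following ideal random variables. Put $W_0(s)=0$. For $d\ge1$, with $s'\sim p(\cdot|s,a)$, put
$$Y_d(s,a)=[(1-\gamma)r(s,a,s')+\gamma W_{d-1}(s')].$$
Draw $T_d(s,a)\sim\Phi(\text{law of }Y_d(s,a))$ independently over $a$, and put $W_d(s)=\max_aT_d(s,a)$.

**Lemma 2.** *In SignedBackup$(s,d)$, the expectation of $\hat\nu_{a,i}$ is the law of $Y_d(s,a)$, and the expectation of the returned measure is the law of $W_d(s)$. Both measures have $\ell_1$ norm at most $\exp(4(Ak)^d)$.*

*Proof.* Multiply the monomials of $\Phi$ by powers of $\sum_y\nu(y)$ to make it homogeneous of degree $k$. By the polarization identity, (2) is the associated symmetric $k$-linear map, evaluated at the point masses at $y_1,\dots,y_k$. Therefore
$$\sum_yM(y)\prod_i\nu(y_i)=\Phi(\nu).$$
Steps 3 and 4 are multilinear in independent inputs, so the expectations follow by induction.

By (2), $\|M(y)\|_1\le2^kk^k/k!\le e^{2k}$. The logarithms of the norms are thus bounded by $b_0=0$ and $b_d=Ak(b_{d-1}+2)$. Finally, $b_d+4\le Ak(b_{d-1}+4)$. $\square$

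**Lemma 3.** *If $\Phi$ is $\theta$-accurate and $\beta:=\theta\sqrt H\le1/4$, then for all $s,a$ and $d\ge1$,*
$$|\mathbb EY_d(s,a)-Q^*(s,a)/H|\le5\beta+\gamma^d.$$

*Proof.* Fix $s$ and $d$. Abbreviate $Y_d(s,a)$ and $T_d(s,a)$ by $Y_a$ and $T_a$, and let $\mu_a,\sigma_a^2$ be the mean and variance of $Y_a$. Put
$$\xi=\max_a\frac{|T_a-\mu_a|}{\theta\sigma_a+\theta^2}.$$
By (1), $\mathbb E\xi^\kappa\le A$, so $\mathbb E\xi^2\le A^{2/\kappa}=2$.

The functions $g_\pm(x)=x\pm\beta x^2$ are increasing on $[0,1]$, with slope at most $3/2$. By the arithmetic-geometric mean inequality, for every $a$,
$$|g_\pm(T_a)-g_\pm(\mu_a)|\le\beta\sigma_a^2+\zeta,\qquad \zeta:=\frac{9\xi^2\theta^2}{16\beta}+\frac32\xi\theta^2.$$
Since $\mathbb Eg_\pm(Y_a)=g_\pm(\mu_a)\pm\beta\sigma_a^2$, it follows that
$$g_+(W_d(s))\le\max_a\mathbb Eg_+(Y_a)+\zeta,\qquad g_-(W_d(s))\ge\max_a\mathbb Eg_-(Y_a)-\zeta.$$

Rounding changes $g_\pm$ by at most $\frac32\theta^2$, and $\mathbb E\zeta+\frac32\theta^2\le3\theta^2/\beta=3\beta/H$. Moreover, $g_+$ is convex, $g_-$ is concave, and $|g_\pm(r)-r|\le\beta$. Hence $v_d^\pm(s):=\mathbb Eg_\pm(W_d(s))$ satisfy
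$$v_d^+(s)\le\max_a\mathbb E[(1-\gamma)r+\gamma v_{d-1}^+(s')]+4\beta/H,$$
$$v_d^-(s)\ge\max_a\mathbb E[(1-\gamma)r+\gamma v_{d-1}^-(s')]-4\beta/H.$$
Induction and the Bellman equation give
$$v^*(s)/H-4\beta-\gamma^d\le v_d^-(s)\le\mathbb EW_d(s)\le v_d^+(s)\le v^*(s)/H+4\beta.$$
Insert this bound at depth $d-1$ into the definition of $Y_d$. Rounding adds at most $\theta^2\le\beta$. $\square$

**Theorem 1.** *For all $A\ge2$, $\gamma\in(0,1)$ and $k\ge1$:*

*(a) If $n\ge\exp\exp(CH\log^2(Ak))$, then $\mathcal R(k,n)\le CH^{3/2}\log A/k$.*

*(b) If $n\ge\exp(CH\log^2(Ak))$, then $\mathcal R(k,n)\le CH^{3/2}\sqrt{\log A/k}$, and one tree suffices.*

*Proof.* Take $\theta=C\log A/k$ in (a) and $\theta=C\sqrt{\log A/k}$ in (b), with $C$ large. In both cases $\theta\ge1/k$, and we must show that the regret is $O(H\beta)$. This is trivial if $\beta>1/4$. Otherwise take $d=\lceil H\log k\rceil$, so that $\gamma^d\le1/k\le\beta$. One tree costs at most $2(Ak)^d$ calls.

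For (a), run ASB with the rule of Lemma 1 and $m=\lceil Ak^2\exp(8(Ak)^d)\rceil$. By Lemma 2, $\hat Q(a)$ has mean $\mathbb EY_d(s_0,a)$ and variance at most $1/(Ak^2)$. Lemma 3 then gives
$$\mathbb E\max_a|\hat Q(a)-Q^*(s_0,a)/H|\le7\beta.$$
The regret is at most $14H\beta$, and the total cost is within the stated budget.

For (b), let $\Phi$ be the sample mean. Ordinary backups in one tree, with rounding, produce exactly the variables $T_d(s_0,a)$. Recommend a maximizer. The bound $\mathbb E\xi^2\le2$ gives $\mathbb E\max_a|T_d(s_0,a)-\mathbb EY_d(s_0,a)|\le3\beta$, and Lemma 3 finishes the proof. $\square$

**Remark 1.** Part (b) is the sparse sampling baseline. Part (a) has a much smaller bias, but its variance makes it impractical. Theorem 3 will show that every planner achieving such an improvement has a doubly exponential cost.

## 6 Lower bounds

Throughout this section $H\ge2$, so that $\gamma^H\ge1/4$.

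### 6.1 Hiding a bit

We construct pairs of finite MDPs $\mathcal M_0,\mathcal M_1$. A state has a *visible* part, consisting of its depth and a count of heads, and a *hidden* part. In $\mathcal M_b$, action 1 at $s_0$ sets a hidden bit to $b$, and every other action sets it to $1-b$. The two MDPs are otherwise identical.

The process then passes through a fixed sequence of *rounds*. Between rounds, the hidden part is a single bit. At the end, a count of $i$ heads leads to an absorbing state with reward $f(i)\in[0,1]$ per step. All other rewards are zero. The optimal policy sees the whole state. In our constructions, starting with bit 1 is better than starting with bit 0. Let $\Gamma$ be the resulting gap in $Q^*(s_0,\cdot)$.

A planner is *blind* if it sees only the visible parts of states.

**Lemma 4.** *Fix a finite budget, and any limits on how often node-action pairs are selected. Suppose that every blind planner within these limits recommends action 1 with probabilities differing by at most $1/4$ between $\mathcal M_0$ and $\mathcal M_1$. Then every planner within these limits has regret at least $\Gamma/4$ on some finite MDP.*

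*Proof.* Let $n$ be the budget. Let each transition also draw a fresh uniform index in $\{1,\dots,8n^2\}$. Replace each pair (hidden part, index) by a name, using a uniformly random bijection. This changes neither the values nor the rewards.

With probability at least $15/16$, the $n$ indices drawn are distinct. On that event, each new name is uniform among the unused names, whatever the hidden part. A blind planner can generate such names itself.

Averaged over the bijection, the probabilities of recommending action 1 thus differ by at most $1/4+2/16<1/2$. For some $b$ and some bijection, the planner errs with probability at least $1/4$. $\square$

The *view* of a node is the complete random tree of width $k$ below it, labelled by actions and visible parts. The *leak* at a boundary between rounds is the total variation distance between the views for bit 0 and bit 1, maximized over the visible part. After the last round, the leak is zero.

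**Coin rounds.** Fix finitely supported laws $\lambda_0,\lambda_1$ on $[-1,1]$. A coin round takes two transitions and keeps the current bit $b$.

1. Under any action, a hidden vector $x$ is drawn, with $x_1=0$ and $x_2,\dots,x_A$ independent with law $\lambda_b$.
2. Action $a$ tosses a coin with heads probability $(1+x_a)/2$. The count is updated and $x$ is discarded.

The best achievable heads probability is $\alpha_b=(1+\mathbb E\max_ax_a)/2$. Let $\delta_c$ be the total variation distance between $k$ tosses of one coin whose parameter is drawn from $\lambda_0$, and $k$ tosses of one whose parameter is drawn from $\lambda_1$.

If the leak after the round is $\delta$, the leak before it is at most
$$(Ak)^2\delta+A^2k\,\delta_c. \tag{3}$$
Indeed, the view contains $A^2k$ independent batches of $k$ tosses. We couple these first, and then couple the $(Ak)^2$ views below them.

**Lemma 5.** *(a) There are $\lambda_0,\lambda_1$ with $\delta_c=0$ and $\alpha_1-\alpha_0\ge c\min\{1,\log A/k\}$.*

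*(b) For every integer $D\ge\log A$, there are $\lambda_0,\lambda_1$ with $\delta_c\le2^{-D}$ and $\alpha_1-\alpha_0\ge c\min\{1,\log A/\sqrt{kD}\}$.*

*Proof.* Lemma 7 in the appendix gives laws with the same first $D$ moments and $\alpha_1-\alpha_0\ge c\min\{1,\log A/D\}$. Taking $D=k$ proves (a). Part (a) implies (b) when $D\ge k$.

For $D<k$, scale the laws of Lemma 7 by $\rho=\sqrt{D/(4ek)}$. This gives the required gap. Relative to the uniform law on $\{\pm1\}^k$, the tosses have density $\sum_S\mathbb E[x^{|S|}]\prod_{i\in S}\varepsilon_i$. The terms with $|S|\le D$ agree under the two laws, and $|x|\le\rho$. By Cauchy–Schwarz and orthogonality,
$$\delta_c^2\le\sum_{i>D}\binom ki\rho^{2i}\le\sum_{i>D}(ek\rho^2/i)^i\le4^{-D}.\qquad\square$$

**The final reward.** If there are $R$ coin rounds, let $f(i)$ be $\frac12+\frac{i-R\alpha_0}{6\sqrt R}$, clipped to $[0,1]$. Put $F(\alpha)=\mathbb Ef(\mathrm{Bin}(R,\alpha))$. Then
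$$F(\alpha_1)-F(\alpha_0)\ge\tfrac18\min\{1,\sqrt R\,(\alpha_1-\alpha_0)\}. \tag{4}$$

To see this, write $F'(\alpha)=R\,\mathbb E[f(S+1)-f(S)]\ge0$, where $S\sim\mathrm{Bin}(R-1,\alpha)$. For $0\le\alpha-\alpha_0\le1/\sqrt R$, Chebyshev's inequality gives $|S-R\alpha_0|\le2\sqrt R$ with probability at least $3/4$. On that event the increment of $f$ is $1/(6\sqrt R)$. Hence $F'(\alpha)\ge\sqrt R/8$ in this range.

**Theorem 2.** *For all $A\ge2$, $H\ge2$, $k\ge1$ and every budget $n$,*
$$\mathcal R(k,n)\ge c\min\{H,\ H^{3/2}\log A/k\}.$$

*Proof.* Use $R=\lceil H\rceil$ coin rounds with the laws of Lemma 5(a). By (3), every leak is zero. A blind planner of width $k$ therefore behaves identically in $\mathcal M_0$ and $\mathcal M_1$.

Since $f$ is nondecreasing, it is optimal to toss the best coin in every round. Thus $\Gamma=H\gamma^{1+2R}(F(\alpha_1)-F(\alpha_0))$. Apply (4) and Lemma 4. $\square$

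### 6.2 The doubly exponential barrier

Lemma 5(b) offers a much larger gap, at the price of a small leak. By (3), this leak can grow exponentially toward the root. A second type of round reduces it again.

**Selection rounds.** Fix a length $\ell$ and two laws $\pi_0,\pi_1$ on $\{0,1\}^{\mathcal A^\ell}$. A selection round takes $\ell+1$ transitions.

1. From bit $b$, any action draws a hidden vector $z\sim\pi_b$.
2. The next $\ell$ actions spell an index $i\in\mathcal A^\ell$. The bit becomes $z_i$, and $z$ is discarded.

The round has *order* $J$ if $\pi_0$ and $\pi_1$ agree on every set of $J$ coordinates. Its *advantage* is $\pi_1(z\ne0)-\pi_0(z\ne0)$.

**Lemma 6.** *If the leak after a selection round of length $\ell$ and order $J$ is $\delta$, then the leak before it is at most*
$$Ak\,\big((Ak)^\ell\delta\big)^{J+1}. \tag{5}$$
*If, for a given count, the optimal expectations of $f$ after the round are $U_0\le U_1$ for bits 0 and 1, then their difference before the round is $U_1-U_0$ times the advantage.*

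*Proof.* Fix the count. The two laws of the view after the round can be written as $P_b=(1-\delta)P+\delta P_b'$, for some probability laws $P,P_0',P_1'$.

Consider one of the $Ak$ children at which a vector $z$ is drawn. It has $(Ak)^\ell$ descendants at the end of the round. Mark each of them independently with probability $\delta$. Draw its view from $P$ if it is unmarked, and from $P'_{z_i}$ if it is marked and has index $i$.

Given the marks, the child's view depends only on the marked coordinates of $z$. With at most $J$ marks, its law is the same under $\pi_0$ and $\pi_1$. More than $J$ marks occur with probability at most $((Ak)^\ell\delta)^{J+1}$. Summing over the children proves (5).

For the second claim, it is optimal to select a coordinate equal to 1 whenever one exists. The optimal expectation from bit $b$ is then $U_0+\pi_b(z\neq0)(U_1-U_0)$. $\square$

We use two kinds of selection round. Let $N$ be the number of coordinates.

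* In a *small round*, $\pi_1$ is uniform on the $N$ unit vectors. The law $\pi_0$ gives the all-ones vector with probability $1/N$, and the zero vector otherwise. The order is 1 and the advantage is $1-1/N$.
* In a *large round*, the order is any integer $J<\sqrt{N/6}$, and the advantage is at least $2/3$.

Large rounds exist because no polynomial of degree below $\sqrt{N/6}$ approximates OR on $\{0,1\}^N$ within $1/3$ [17]. By linear programming duality, some $\psi$ with $\|\psi\|_1=1$ is orthogonal to all polynomials of degree at most $J$ and satisfies $\langle\psi,\mathrm{OR}\rangle\ge1/3$. Take $\pi_1=2\psi_+$ and $\pi_0=2\psi_-$, as in [18].

A small round roughly squares the leak and loses only a fraction $1/N$ of the gap. Placing small rounds among the coin rounds lets the gap accumulate while the leak stays small. The resulting bound holds even for planners that often exceed width $k$.

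**Theorem 3.** *Let $A\ge2$, $H\ge2$, $k\ge1$ and $t\ge1$, and put $\Lambda=\log_A(AH)\,\log_A(Ak)$. Consider any planner with budget $n\le\exp(A^{tH})$ that, on every run, selects at most $A^{tH}$ node-action pairs more than $k$ times. On some finite MDP, its expected simple regret is at least*
$$e^{-Ct}\min\left\{H,\ H^{3/2}\sqrt{\frac{\log A}{k\Lambda}}\right\}.$$

*Proof.* We may assume $k\ge2$, since replacing $k=1$ by $k=2$ changes only the constant. Put
$$h=\lceil H\rceil,\qquad \ell=\lceil\log_A(2h)\rceil,\qquad B=\lceil h/\ell\rceil,\qquad w=(Ak)^\ell,$$
$$D=\lceil\log_2(4w^7)\rceil,\qquad J=A^{\lceil tH\rceil},\qquad L=2\lceil tH\rceil+3,\qquad j=\lceil\log_2L\rceil.$$
Then $\log A\le D\le C\Lambda\log A$ and $J<\sqrt{A^L/6}$.

Small rounds have length $\ell$. Large rounds have length $L$ and order $J$. Coin rounds use Lemma 5(b). After the transition from $s_0$, the rounds are:

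1. two large rounds;
2. $j$ small rounds;
3. $B$ blocks, each made of one small round followed by $\ell$ coin rounds.

Since $\ell\le h$, the number of coin rounds is $R=B\ell\in[h,2h]$. Since $\ell\le j$ and $j(j+1)\le3L$, the total depth is $O(tH)$.

*The gap.* Let $U_b$ be the optimal expectation of $f$ from bit $b$ at the start of the first block. From bit 1, a policy can keep the bit equal to 1 and always toss the best coin. So $U_1\ge F(\alpha_1)$.

To bound $U_0$, draw in advance for each block whether its small round would turn bit 0 into the all-ones vector. Condition on these draws. Under any policy, given the earlier rounds, a coin round with bit $b$ gives heads with probability at most $\alpha_b$. The count is therefore stochastically dominated by $\mathrm{Bin}(R,\alpha_1)$. If no block converts the bit, it is dominated by $\mathrm{Bin}(R,\alpha_0)$. Hence
$$U_1-U_0\ge(1-A^{-\ell})^B\,(F(\alpha_1)-F(\alpha_0)).$$

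By Lemma 6, the preceding rounds multiply this difference by at least $\frac49(1-A^{-\ell})^j$. Also $1-A^{-\ell}\ge\gamma$. Including the discount, and using (4) and Lemma 5(b), we get
$$\Gamma\ge\tfrac49H\gamma^{O(tH)}(F(\alpha_1)-F(\alpha_0))\ge e^{-Ct}H\min\Big\{1,\sqrt{\tfrac{H\log A}{k\Lambda}}\Big\}. \tag{6}$$

*The leak.* We work from the last round toward the root. Suppose the leak after a block is at most $2^{-D}$. By (3) and $k\ge2$, each coin round multiplies $\delta+2^{-D}$ by at most $(Ak)^2$. Before the block's coin rounds, the leak is thus at most $2w^22^{-D}$. By (5), the leak before the block is at most
$$w\,(2w^32^{-D})^2=4w^74^{-D}\le2^{-D}.$$
By induction, the leak before the first block satisfies $w^3\delta\le w^{-4}$.

By (5), each further small round replaces $w^3\delta$ by at most its square. Before the $j$ small rounds, the leak is therefore at most $w^{-4\cdot2^j}\le(Ak)^{-4L}$. Applying (5) once more, the leak between the two large rounds is at most
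$$\delta^*:=Ak\,(Ak)^{-3L(J+1)}\le16^{-(J+1)}.$$
Since $n\le e^J$, we have $n\delta^*\le1/16$.

*The planner.* Consider a blind planner within the stated limits. Call a node at the boundary between the two large rounds an *entry*. Above the entries, the visible parts are deterministic. The bit of an entry is a coordinate of a vector drawn in the first large round.

The interaction can be generated as follows. When an entry is created, draw its entire view, and use it to answer the first $k$ calls at each pair below that entry. When the planner first exceeds $k$ calls at one of these pairs, draw the hidden parts of the view from their conditional law given the view and the entry's bit. Answer all further calls outside the view using the MDP.

Now modify this process by drawing every entry's view from its law under bit 0. Conditional laws on null events may be chosen arbitrarily. There are at most $n$ entries, so the law of the interaction changes by at most $n\delta^*\le1/16$.

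The modified process reads an entry's bit only when the planner exceeds width $k$ at or below that entry. It thus reads at most $J$ coordinates in total, adaptively, from independent vectors with law $\pi_0$ or $\pi_1$. The probability of any transcript involves only marginals on at most $J$ coordinates, and these agree under the two laws. So the modified interaction has the same law in $\mathcal M_0$ and $\mathcal M_1$.

In the original processes, the probabilities of recommending action 1 therefore differ by at most $1/8$. Lemma 4 and (6) complete the proof. $\square$

**Corollary 1.** *For $A\ge2$, $H\ge2$ and $\epsilon\le cH$, the table in section 1 holds. Moreover, if $k\le c\,u^2\log A/(1+\log_Au)^2$, then every planner with worst-case regret at most $\epsilon$ and budget at most $\exp(A^H)$ selects, on some run, more than $A^H$ pairs more than $k$ times each.*

*Proof.* The first row is Theorem 2. The upper bounds follow from Theorem 1 at widths $\lceil Cu\log A\rceil$ and $\lceil Cu^2\log A\rceil$. For the remaining claims, $H\le u^2$ and $k\le u^2\log A$ give $\Lambda\le C(1+\log_Au)^2$. Theorem 3 with $t=1$ then gives regret greater than $\epsilon$, provided $c$ is small enough. $\square$

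**Remark 2.** If $A\ge u^\eta$ for a fixed $\eta>0$, then $(1+\log_Au)^2$ is bounded. In that case, a budget of $\exp(A^H)$ cannot reduce the width of sparse sampling by more than a constant factor, whatever rules are used for search, backup and aggregation.

**Remark 3.** The barrier also appears for fixed $A$ and $\gamma\ge1/2$ as $\epsilon\to0$. If $k\le\epsilon^{-2+\eta}$, take $t=c\eta\log(1/\epsilon)$ in Theorem 3. For small $\epsilon$, the budget must exceed $\exp(\epsilon^{-c\eta H\log A})$. At a sufficiently large width of order $\epsilon^{-2}$, a quasi-polynomial budget suffices.

**Remark 4.** The hard MDPs have very large successor sets. This is unavoidable, since ASOP succeeds at width one with a number of trees polynomial in $K$ when $\epsilon$ and $\gamma$ are fixed [1]. Our lower bounds concern guarantees that do not depend on $K$.

## 7 Conclusion

We determined how far aggregation can replace width when the number of successor states is unrestricted. With an unlimited budget, the necessary and sufficient width is $\Theta(H^{3/2}\log A/\epsilon)$. Below a doubly exponential budget, a planner needs nearly the full width of sparse sampling, at exponentially many pairs. Guarantees for forests of narrow trees at a feasible cost must therefore rely on further structure, such as repeated states or smoothness.

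Two gaps remain. For few actions, the upper end of the doubly exponential regime is located only up to the factor $(1+\log_Au)^2$. Within that regime, our bounds on $\log\log n$ agree only up to logarithmic factors.

## Appendix: Moment matching for the maximum

**Lemma 7.** *For all integers $A\ge2$ and $D\ge1$, there are finitely supported laws $\lambda_0,\lambda_1$ on $[-1,1]$ with the same first $D$ moments and the following property. If $x_1=0$, the variables $x_2,\dots,x_A$ are independent with law $\lambda_b$, and $e_b=\mathbb E\max_ax_a$, then*
$$e_1-e_0\ge c\min\{1,\log A/D\}.$$

*Proof.* We use the two-constants theorem [22] in the following form. There is an absolute constant $\omega\in(0,1)$ such that, if an entire function $g$ satisfies $|g|\le M_1$ on $[-2\eta,0]$ and $|g|\le M_2$ on $\{|z|\le2\eta\}$, then $|g(\eta)|\le M_1^\omega M_2^{1-\omega}$. Here $\omega$ is the harmonic measure of the slit, seen from $\eta$, in the slit disc.

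Fix $C_0\ge10$ with $5C_0^{-\omega}\le1/4$, and put
$$\eta=\min\Big\{1,\frac{\omega\log A}{2D}\Big\},\qquad x^*=\sin\eta,\qquad \varphi(x)=\frac1{C_0A}+\frac{x_+}\eta.$$
We first show that every real polynomial $q$ of degree at most $D$ with $|q|\le\varphi$ on $[-1,1]$ satisfies $|q(x^*)|\le1/4$.

Let $g(z)=q(\sin z)$. For real $z$,
$$|g(z)|\le1+|z|/\eta\le\sqrt2\,|1-iz/\eta|.$$
The function $e^{iDz}g(z)$ is a polynomial in $e^{iz}$. So $e^{iDz}g(z)/(1-iz/\eta)$ is analytic in the upper half-plane and tends to zero at infinity there. The maximum principle and conjugate symmetry give, for all complex $z$,
$$|g(z)|\le\sqrt2\,(1+|z|/\eta)\,e^{D|\mathrm{Im}\,z|}.$$
On $\{|z|\le2\eta\}$, this is at most $5A^\omega$. On $[-2\eta,0]$ we have $\sin z\le0$, so $|g|\le1/(C_0A)$. Therefore
$$|q(x^*)|=|g(\eta)|\le(C_0A)^{-\omega}\cdot5A^\omega\le1/4.$$

By separation in the finite-dimensional dual space, evaluation at $x^*$ lies in $1/4$ times the convex hull of the compact set of functionals $q\mapsto\pm q(x)/\varphi(x)$. Hence there is a finitely supported signed measure $\chi$ on $[-1,1]$ such that
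$$q(x^*)=\int q\,d\chi\quad\text{whenever }\deg q\le D,\qquad\int\varphi\,d|\chi|\le1/4.$$

Let $\delta_{x^*}$ be the point mass at $x^*$. The measures $\chi_+$ and $\delta_{x^*}+\chi_-$ have the same moments of orders $0,\dots,D$, and their common mass is at most $C_0A/4$. Divide both by $C_0A$ and place the remaining probability at $0$. This defines $\lambda_0$ and $\lambda_1$, respectively.

Put $y=(A-1)/(C_0A)$, so that $1/(2C_0)\le y\le1/10$. Then
$$e_0\le y\int x_+\,d\chi_+\le\eta y/4,\qquad e_1\ge x^*(1-e^{-y})\ge3\eta y/4.$$
Thus $e_1-e_0\ge\eta/(4C_0)$. $\square$
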